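# DOES THE RANK BOTTLENECK OF SPECTRAL PRIORS NEED PINSKER'S INEQUALITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A node-wise decoder cannot separate a rank-$k$ spectral prior on $n$ nodes from isotropic noise by more than $O(k/n)$ in average total variation. The existing proof carries a relative entropy through the decoder, applies Pinsker's inequality, and removes a logarithm by a series estimate. We give a shorter, self-contained proof with the same constants and for the same decoders. It subtracts the two means of one log-likelihood ratio, so that the logarithm cancels and a single Cauchy–Schwarz step returns the stated constant. For tightness, one fixed threshold replaces a purpose-built graph and a likelihood-ratio test. The threshold works on every graph, which shows that incoherent eigenvectors do not improve the rate.

## 1 INTRODUCTION

A stochastic node classifier can make its latent noise follow the graph by damping $k$ Laplacian modes. The main theorem of Anonymous (2026, Theorem 6.2), henceforth the source paper, limits the effect of this choice when each prediction reads only its own node's noise. It bounds the relative entropy at every node, bounds the average total variation by an explicit multiple of $k/n$, extends that bound to bounded statistics, and shows that the rate is attained.

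However, its proof derives the second claim from the first, and this is a detour. If the prior lowers the variance of a $d$-dimensional latent row from $1$ to $1-a$, the relative entropy is $\frac d2\{-a-\log(1-a)\}$. One inequality must then convert it to total variation, and another must dispose of the logarithm. That logarithm is only a normalising constant, and it disappears from the sum of the relative entropies in the two directions. The sum equals $da^2/(2(1-a))$, and half its square root is

$$a\sqrt{\frac{d}{8(1-a)}},$$

which is already the expression the theorem needs. The sum also controls total variation for an elementary reason, namely $|\tanh t|\le|t|$.

This paper makes two contributions. We turn the cancellation into a proof of the whole theorem that quotes no inequality between divergences and no lemma of the source paper. We also prove tightness through a lower bound that holds for every graph and every eigenbasis, which removes the incoherence qualification from the original statement.

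## 2 RELATED WORK

**The Rank Bottleneck.** The theorem and the only proof of it that we know appear in Anonymous (2026, Section 6.2 and Appendix C). We keep two ideas from that proof: the reduction to the law of one latent row, and the summation of variance deficits by orthonormality. We replace the steps between them, and the example for tightness.

**Distances Between Gaussians.** Devroye et al. (2018, Theorem 1.1) determine the total variation between centred Gaussians up to absolute constants. For the pair above, they place it between $1/100$ and $3/2$ times $\min\{1,a\sqrt d\}$. Linear dependence on $a$ is therefore known in both directions, although these constants do not yield the theorem. Their upper bound also combines Pinsker's inequality with an estimate of the logarithm. They record a second route through the Hellinger distance, which would need a separate Gaussian integral and further scalar estimates here.

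**Inequalities Between Divergences.** The general inequalities we prove are classical. The symmetrised relative entropy $J$ is due to Jeffreys (1946), and its Gaussian value is standard (Kullback, 1959). For the triangular discrimination $\Delta=\int(p-q)^2/(p+q)$, the Cauchy–Schwarz bound $2\,\mathrm{TV}^2\le\Delta$ is well known (Topsøe, 2000), and Taneja (2005) attributes $\Delta\le J/2$ to Dragomir et al. (2000). The ratio $(p-q)/(p+q)$ also underlies the recent estimates for product measures of Avital et al. (2026). Monotonicity of relative entropy goes back to Kullback & Leibler (1951), and we obtain it by the textbook argument for Gibbs' inequality. Our contribution is the observation that these tools give the rank bottleneck with its exact constant.

## 3 WHAT TWO MEANS CERTIFY

### 3.1 The Prior and the Decoder

Take an undirected graph on $n$ nodes. Let $u_1,\dots,u_k$ be orthonormal eigenvectors for the $k$ smallest positive eigenvalues $\lambda_i$ of its normalised Laplacian, and let $u_{vi}$ be the entry of $u_i$ at node $v$. For $\beta>0$ put

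$$w_i=\frac{\beta\lambda_i}{1+\beta\lambda_i},\qquad \rho=\max_i w_i<1,\qquad a_v=\sum_{i=1}^k w_iu_{vi}^2,\qquad B=1-\frac1n\sum_{i=1}^k w_i .$$

Let $\varepsilon\in\mathbb R^{n\times d}$ have independent standard normal entries. The isotropic prior draws $N=\varepsilon$, and the rank-$k$ prior draws

$$N=T\varepsilon,\qquad T=I+\sum_{i=1}^k\big(\sqrt{1-w_i}-1\big)u_iu_i^\top .$$

A *node-wise* decoder outputs $G_v(\boldsymbol n_v)$ at node $v$, where $\boldsymbol n_v$ is row $v$ of $N$ and $G_v$ is any fixed measurable map. We denote the law of this output by $\mu_v^{(k)}$ under the rank-$k$ prior and by $\mu_v^{(0)}$ under the isotropic one. Throughout, $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $D_{\mathrm{KL}}(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$.

### 3.2 From One Likelihood Ratio to the Bottleneck

Two means of the log-likelihood ratio control the output of any decoder.

**Lemma 3.1** (Two means)**.** *Let $P,Q$ be probability laws with positive densities $p,q$ on a Euclidean space, and suppose that $\ell=\log(p/q)$ is bounded above and integrable under both. Let $\mu,\nu$ be their images under a measurable map $G$. For every measurable $h$ with values in $[0,1]$,*

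$$D_{\mathrm{KL}}(\mu\|\nu)\le \mathbb E_P\ell,\qquad |\mathbb E_\mu h-\mathbb E_\nu h|\le\tfrac12\sqrt{\mathbb E_P\ell-\mathbb E_Q\ell}. \tag{1}$$

For a latent row, $\ell$ is an affine function of $\|x\|^2$, so both means can be read off the variance. Parts (a) and (b) below are the bounds of the source theorem, and part (c) strengthens its tightness clause.

**Theorem 3.2** (Rank bottleneck)**.** *In the setting of Section 3.1, the following hold.*

*(a) For every node-wise decoder and every node,*

$$D_{\mathrm{KL}}\big(\mu_v^{(k)}\big\|\mu_v^{(0)}\big)\le\frac d2\{-a_v-\log(1-a_v)\}. \tag{2}$$

*(b) For every node-wise decoder,*

$$\frac1n\sum_v\mathrm{TV}\big(\mu_v^{(k)},\mu_v^{(0)}\big)\le\sqrt{\frac d{8(1-\rho)}}\,(1-B)\le\rho\sqrt{\frac d{8(1-\rho)}}\,\frac kn. \tag{3}$$

*The same bounds hold for $\frac1n\sum_v|\mathbb E_{\mu_v^{(k)}}h_v-\mathbb E_{\mu_v^{(0)}}h_v|$, for any measurable $h_v$ with values in $[0,1]$.*

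*(c) One fixed binary decoder makes the left side of Eq. (3) at least $(1-B)/8$ on every graph. For any $\rho\in(0,1)$ and $1\le k<n$, this lower bound equals $\rho k/(8n)$ on the complete graph with a suitable $\beta$, whichever eigenbasis is chosen. Hence the rate $k/n$ cannot be improved.*

Appendix A proves the lemma and the theorem in full.

### 3.3 What the Cancellation Removes

Table 1: The steps at which the two proofs differ.

| Step | Source paper | This paper |
|---|---|---|
| Relative entropy of the output | Conditional expectation and conditional Jensen | $\log t\le t-1$ |
| Total variation | Part (a), then Pinsker's inequality (quoted) | $\lvert\tanh t\rvert\le\lvert t\rvert$ and Cauchy–Schwarz |
| Removing the logarithm | Power-series estimate | It cancels |
| Bounded statistics | Variational formula (quoted) | Same line as total variation |
| Tightness | Isolated vertices beside a clique, a Laplacian convention, and a likelihood-ratio test | One threshold, evaluated on a clique |

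**Against a Short Proof of Pinsker's Inequality.** Pinsker's inequality itself follows by Cauchy–Schwarz from the estimate $t\log t-t+1\ge 3(t-1)^2/(2t+4)$ (Kemperman, 1969). Even with this proof inserted, the earlier route needs two tailored scalar estimates to reach Eq. (3), this one and the series bound. Ours needs only that $\tanh$ has slope at most one.

**With Standard Inequalities Granted.** A reader who accepts data processing and Pinsker's inequality can obtain Lemma 3.1 by applying the latter in both directions. The series estimate is still unnecessary, and the constant in Eq. (3) still comes from one subtraction.

## 4 CONCLUSION

The rank bottleneck follows from the two means of a quadratic log-likelihood ratio. One mean gives the relative-entropy bound, and the difference of the two gives the total-variation bound. A fixed threshold shows that, at fixed $d$ and $\rho$, the most sensitive node-wise decoder sees a change of order $1-B$ on every graph. Like the original theorem, these statements concern fixed decoder weights and do not address retraining.

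## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been machine-checked.

## APPENDIX

## A THEORETICAL ANALYSIS

We prove Lemma 3.1 and Theorem 3.2 in the notation of Section 3.1. The remark and proposition that follow them are not needed for either proof.

**Proof of Lemma 3.1.** Since $p/q$ is bounded, $\mu$ has a bounded density $r$ with respect to $\nu$, and $r(G)>0$ holds $P$-almost surely. The inequality $\log t\le t-1$ gives

$$D_{\mathrm{KL}}(\mu\|\nu)-\mathbb E_P\ell=\mathbb E_P\log\frac{r(G)\,q}{p}\le\mathbb E_Q\,r(G)-1=0 .$$

For the second bound, $(p-q)/(p+q)=\tanh(\ell/2)$ lies between $0$ and $\ell/2$, and $p-q$ has the sign of $\ell$. Using $\int(p-q)=0$, then Cauchy–Schwarz with $|2h-1|\le1$, and finally $\int(p+q)=2$, we obtain

$$4\,|\mathbb E_\mu h-\mathbb E_\nu h|^2=\Big(\int\big(2h(G)-1\big)(p-q)\Big)^2\le\int(p+q)\int\frac{(p-q)^2}{p+q}\le\int(p-q)\,\ell .\qquad\square$$

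**Proof of Theorem 3.2.**

*The law of a row.* Extend $u_1,\dots,u_k$ to an orthonormal basis of $\mathbb R^n$ and set $w_i=0$ for $i>k$, so that $Tu_i=\sqrt{1-w_i}\,u_i$ for all $i$. The square matrix $(u_{vi})$ has unit rows and unit columns, whence

$$0\le a_v\le\rho,\qquad \frac1n\sum_v a_v=\frac1n\sum_i w_i=1-B\le\rho\,\frac kn. \tag{4}$$

The coordinates of $\boldsymbol n_v=\varepsilon^\top Te_v$ are independent centred normals of variance $\|Te_v\|^2=\sum_{i\le n}(1-w_i)u_{vi}^2=1-a_v$. Fix $v$ and write $a=a_v$. Then $\mu_v^{(k)}$ and $\mu_v^{(0)}$ are the images under $G_v$ of $P=\mathcal N(0,(1-a)I_d)$ and $Q=\mathcal N(0,I_d)$.

*The two means.* The log-likelihood ratio

$$\ell(x)=-\frac d2\log(1-a)-\frac{a}{2(1-a)}\|x\|^2$$

is bounded above, and $\|x\|^2$ has mean $d(1-a)$ under $P$ and $d$ under $Q$. Therefore

$$\mathbb E_P\ell=\frac d2\{-a-\log(1-a)\},\qquad \mathbb E_P\ell-\mathbb E_Q\ell=\frac{da^2}{2(1-a)}.$$

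Lemma 3.1 now gives part (a), together with

$$\big|\mathbb E_{\mu_v^{(k)}}h_v-\mathbb E_{\mu_v^{(0)}}h_v\big|\le a_v\sqrt{\frac d{8(1-a_v)}}. \tag{5}$$

Taking the supremum over indicators gives the same bound for total variation. Averaging over $v$ with Eq. (4) proves part (b).

*Tightness.* Let $G_v(x)=\mathbf 1\{|x_1|\le1\}$, with any further logits set to zero, and let $Z$ be standard normal. Convexity gives $(1-a)^{-1/2}\ge1+a/2$, and on $[1,3/2]$ the density of $|Z|$ is at least $\sqrt{2/\pi}\,e^{-9/8}>1/4$. Hence

$$\mathrm{TV}\big(\mu_v^{(k)},\mu_v^{(0)}\big)=\Pr\big(1<|Z|\le(1-a)^{-1/2}\big)\ge\Pr\big(1<|Z|\le1+a/2\big)\ge\frac a8,$$

and the average is at least $(1-B)/8$ by Eq. (4). The complete graph has normalised Laplacian $\frac n{n-1}\big(I-\frac1n\mathbf 1\mathbf 1^\top\big)$, whose $n-1$ positive eigenvalues all equal $\frac n{n-1}$. The choice $\beta=\frac{n-1}n\cdot\frac\rho{1-\rho}$ makes $w_1=\dots=w_k=\rho$, so $1-B=\rho k/n$. $\square$

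**Remark A.1** (Incoherence and numerical constants)**.** *When $n$ is a power of two, the non-constant columns of Sylvester's Hadamard matrix, divided by $\sqrt n$, are admissible eigenvectors of the complete graph with $u_{vi}^2=1/n$ throughout. The rate $k/n$ is thus attained under perfect incoherence.*

*The appendix of the source paper also contains two numerical refinements that lie outside its theorem statement. Its tightness example has an exact Gaussian distance where part (c) has the lower estimate $\rho/8$. Its Eq. (23) records the result of applying Pinsker's inequality to Eq. (2). Since $-a-\log(1-a)\ge a^2/2$, our Eq. (5) exceeds that certificate at node $v$ by a factor of at most $(1-a_v)^{-1/2}$, which is below $1.07$ for all the variances in its Table 10.*

The same subtraction handles decoders that read several rows, and it recovers Proposition C.4 of the source paper.

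**Proposition A.2** (Several latent rows)**.** *Suppose the output at $v$ is a measurable function of the rows indexed by a set $S_v$, and each row lies in at most $\kappa$ of these sets. Let $M_v$ be the principal submatrix of $\sum_{i\le k}w_iu_iu_i^\top$ on $S_v$, and put $c=\sqrt{d/(8(1-\rho))}$. Then*

$$D_{\mathrm{KL}}\big(\mu_v^{(k)}\big\|\mu_v^{(0)}\big)\le\frac d2\{-\operatorname{tr}M_v-\log\det(I-M_v)\},$$

$$\frac1n\sum_v\mathrm{TV}\big(\mu_v^{(k)},\mu_v^{(0)}\big)\le\frac cn\sum_v\|M_v\|_F\le c\,\kappa\,(1-B)\le c\,\kappa\,\rho\,\frac kn .$$

**Proof.** Write $M=M_v$. Restricting the quadratic form of $\sum_iw_iu_iu_i^\top$ shows that $0\preceq M\preceq\rho I$. Since $T^2=I-\sum_iw_iu_iu_i^\top$, the block $X$ of rows in $S_v$ has $d$ independent centred Gaussian columns. Their covariance is $I-M$ under the rank-$k$ law $P$ and $I$ under the isotropic law $Q$. Thus

$$\ell(X)=-\frac d2\log\det(I-M)-\frac12\operatorname{tr}\big(M(I-M)^{-1}XX^\top\big)$$

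is bounded above, and $XX^\top$ has mean $d(I-M)$ under $P$ and $dI$ under $Q$. It follows that $\mathbb E_P\ell$ is the stated relative-entropy bound and that

$$\mathbb E_P\ell-\mathbb E_Q\ell=\frac d2\operatorname{tr}\big(M^2(I-M)^{-1}\big)\le4c^2\|M\|_F^2 .$$

Lemma 3.1 gives the first inequality of each line. Finally, $\|M_v\|_F\le\operatorname{tr}M_v=\sum_{j\in S_v}a_j$, each $a_j$ occurs in at most $\kappa$ of these sums, and Eq. (4) completes the proof. $\square$
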